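\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib,geometry}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wh}{\widehat}
\newcommand{\vep}{\varepsilon}
\newcommand{\vc}{\mathsf c}
\newcommand{\vd}{\mathsf d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\title{\Large When is it harmless to over-estimate the factor number?\\
Sharp rates for principal components in dynamic factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

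\begin{abstract}
Principal Component (PC) estimators of factor models are often computed with too many factors. The surplus is known to be damaging in some models and innocuous in others, but no criterion separates the two cases. We give one for idiosyncratic components that follow a general linear process, with the dimension $n$ and the sample size $T$ of the same order. A convex programme in the idiosyncratic autocovariances defines a number $\omega$ of order between $1$ and $\sqrt T$. Up to $T^{o(1)}$ factors, each surplus factor adds at most $\omega^2/T$ to the mean squared error of any series or normalised portfolio, and this rate is attained. Under Gaussianity, a single surplus factor attains it. Hence over-estimation is harmless if and only if $\omega=T^{o(1)}$. The criterion shows that a longer sample can destroy consistency, and that serial dependence can do so even when the idiosyncratic covariance matrix is the identity. The proof rests on a local law at the spectral edge that requires neither a separable covariance nor a regular edge.
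\end{abstract}

\section{Introduction}

Large panels of economic and financial time series are routinely summarised by the approximate factor model
\begin{equation}\label{eq:model}
x_{it}=\chi_{it}+\vep_{it},\qquad \chi_{it}=\bm\lambda_i^\top\mathbf f_t,\qquad 1\le i\le n,\ 1\le t\le T,
\end{equation}
in which $r$ factors drive the common components $\chi_{it}$, and the idiosyncratic components $\vep_{it}$ may be correlated across both series and time. Let $(\wh\mu_j,\wh w_j)$ be the eigenpairs of $T^{-1}\sum_t\mathbf x_t\mathbf x_t^\top$ in decreasing order. The Principal Component (PC) estimator with $\wh r$ factors is
\[
\wh{\bm\chi}^{(\wh r)}_t=\sum_{j=1}^{\wh r}\wh w_j\wh w_j^\top\mathbf x_t .
\]
Since $r$ is hard to determine and an omitted factor cannot be recovered, it is tempting to take $\wh r$ generously.

The literature gives conflicting advice on this practice. \citet{bc} argue that the surplus eigenvectors may concentrate on a few series, whose common components are then badly estimated. They observe this in simulations and propose to rescale the eigenvectors. \citet{ltwx} prove that the surplus eigenvectors are spread out, so that no correction is needed, when the idiosyncratic components are serially independent and their covariance matrix has a regular spectrum. Neither paper tells us which outcome to expect from a given time series model.

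\subsection{Our contributions}

We answer this question when $\bm\vep_t$ is a linear process and $n\asymp T$. From the autocovariances of $\bm\vep_t$ and the loading space we construct a deterministic $n\times n$ matrix $\Omega$, the \emph{localisation matrix}, and set $\omega=\nm\Omega$. Up to factors of order $T^{o(1)}$, we show the following.
\begin{enumerate}
\item[(a)] With $k$ surplus factors, the excess mean squared error of any series or normalised portfolio is at most $k\omega^2/T$ (Theorem~\ref{thm:upper}). The number $k$ may diverge and may depend on the data.
\item[(b)] The rate $\omega^2/T$ is attained in \emph{every} model. This happens with $T^\epsilon$ surplus factors for any $\epsilon>0$, and with one surplus factor if the innovations are Gaussian (Theorem~\ref{thm:lower}).
\item[(c)] Therefore $\omega=T^{o(1)}$ is necessary and sufficient for over-estimation to be harmless. In Gaussian models with short-range cross-sectional dependence, it is also necessary and sufficient for the oracle rate uniformly in $i$ and $t$ (Corollary~\ref{cor}).
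\end{enumerate}
Every polynomial rate between $T^{-1}$ and $1$ occurs, although the idiosyncratic eigenvalues stay bounded throughout.

The main difficulty is that $\Omega$ is a block of the solution of a matrix Dyson equation at the edge of the spectrum. Boundedness of that solution is a standing hypothesis of local laws for correlated random matrices, whereas its size is what we need to measure. We prove a local law without this hypothesis (Lemma~\ref{lem:ll}), with errors weighted by the solution itself.

\subsection{Relationship to the existing literature}

\citet{onatski} shows that the over-estimation error is small once averaged over series and time. \citet{mw} study surplus factors in panel regressions, and \citet{fl} obtain robustness by replacing the PCs with pre-specified averages. The question for individual series was raised by \citet{bc}. Their upper bound concerns a blockwise estimator and depends on an unspecified exponent $\alpha$ for which the surplus eigenvectors have entries of order $n^{-\alpha/2}$. Their lower bound uses a diverging idiosyncratic eigenvalue. We treat the full-sample estimator, and our results determine this exponent for Gaussian panels made of small independent clusters.

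The closest result is that of \citet{ltwx}, which builds on \citet{ky}. They assume serial independence, a regular spectrum, bounded $\wh r$ and $\lim n/T\neq1$, and single out serial dependence as the most pressing extension. For pervasive factors, Theorem~\ref{thm:upper} removes these restrictions from their delocalisation bound, and Theorem~\ref{thm:lower} supplies the converse. They also cover weaker factors and regression inference, which we do not.

Local laws are available for independent observations \citep{ky,fmpw,mm}, for separable covariances \citep{yang,wq}, and at regular edges of correlated Hermitian matrices with a bounded Dyson solution \citep{aeks}. Transitions at non-regular edges have been analysed for finitely many spikes \citep{bbp,paul,bkyy} and for spectra with a power-law tail \citep{ls,klp}. These appear in Example~\ref{ex:white} as special values of $\omega$.

Our proofs borrow several ideas. The convex programme is that of \citet{lehner}. The recursive moment estimates follow \citet{hkr}, and expanding the error itself rather than the error in the equation follows \citet{ces}. Removing a row to control an eigenvector entry is a classical device \citep[e.g.][]{esy}.

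\subsubsection*{Structure of the paper}
Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} defines $\Omega$ and states the main results, and Section~\ref{sec:ex} evaluates $\omega$ in three families of models. Section~\ref{sec:conc} concludes. Proofs are collected in the Appendix.

\subsubsection*{Notation}
We write $\nm\cdot$ for the Euclidean and spectral norms, $\nm\cdot_p$ for the Schatten norms and $e_i$ for coordinate vectors. The relations $\lesssim$ and $\asymp$ hide constants independent of $n$ and $T$; for Hermitian matrices they refer to the semidefinite order $\preceq$. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-O(T^{-D})$ for every $D$. We write $Z\prec\zeta$ if, for every $\epsilon>0$, $|Z|\le T^\epsilon\zeta$ w.h.p., with a probability bound that is uniform in all deterministic parameters.

\section{The approximate dynamic factor model}\label{sec:model}

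\subsection{Model and assumptions}

In matrix form, \eqref{eq:model} reads $X=\Lambda F^\top+E$, with $X$ and $E$ of size $n\times T$. The factor number $r\ge0$ and the constant $K$ below are fixed. All other parameters may change with $n$ and $T$.

\begin{assum}[Factors and loadings]\label{a:f}
We have $\max_i\nm{\bm\lambda_i}\le K$, $n^{-1}\Lambda^\top\Lambda\succeq K^{-1}I$, $K^{-1}I\preceq T^{-1}F^\top F\preceq KI$ and $\max_t\nm{\mathbf f_t}\le K\log T$.
\end{assum}

We treat $\Lambda$ and $F$ as deterministic. Random factors that are independent of $E$ are covered by conditioning.

\begin{assum}[Dimensions]\label{a:n}
$K^{-1}\le n/T\le K$.
\end{assum}

\begin{assum}[Idiosyncratic components]\label{a:e}
We have $\bm\vep_t=\sum_{\ell\ge0}A_\ell\bm\xi_{t-\ell}$, with $A_\ell\in\R^{n\times n'}$ and $n'\le Kn$, where
\begin{enumerate}
\item[(i)] the $\xi_{it}$ are independent with mean zero and unit variance, and $\E|\xi_{it}|^p\le C_p$ for every $p$;
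\item[(ii)] $\sum_\ell(1+\ell)\nm{A_\ell}\le K$;
\item[(iii)] $A(\theta)A(\theta)^*\succeq K^{-1}I$ for all $\theta$, where $A(\theta)=\sum_\ell A_\ell e^{\mathrm i\ell\theta}$.
\end{enumerate}
\end{assum}

The matrices $A_\ell$ need not commute or be sparse. Thus heterogeneous autoregressions and uniformly stable and invertible VARMA processes are included. Nothing is assumed about the shape of the spectrum of $\Gamma_\vep(0)$, where $\Gamma_\vep(h)=\E(\bm\vep_{t+h}\bm\vep_t^\top)$.

\subsection{Estimation via Principal Component Analysis}

Our benchmark is the oracle estimator, which uses $\wh r=r$. Its rate is familiar; see \citet{flm} and Proposition~1 of \citet{bc}.

\begin{prop}\label{prop:oracle}
\textit{Under Assumptions~\ref{a:f}--\ref{a:e}, $\max_{i,t}|\wh\chi^{(r)}_{it}-\chi_{it}|\prec T^{-1/2}$.}
\end{prop}

For a deterministic unit vector $a\in\R^n$ and $1\le k\le (n\wedge T)-r$, define the \emph{over-estimation error}
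\[
\cE_k(a)=\frac1T\sum_{t=1}^T\Big\{a^\top\big(\wh{\bm\chi}^{(r+k)}_t-\wh{\bm\chi}^{(r)}_t\big)\Big\}^2=\sum_{j=r+1}^{r+k}\wh\mu_j\,(a^\top\wh w_j)^2 .
\]
It is non-decreasing in $k$. The choice $a=e_i$ gives the error in the $i$-th series, and a general $a$ describes a portfolio. If the surplus eigenvectors were evenly spread, $\cE_k(a)$ would be of order at most $k/T$. We therefore call over-estimation \emph{harmless} if $\cE_k(a)\prec k/T$ for all $a$ and $k$.

\section{PC estimator when $r$ is over-estimated}\label{sec:main}

\subsection{The localisation matrix}

Let the columns of $U_\Lambda$ and $U_\perp$ be orthonormal bases of the loading space and of its complement. Put $\widetilde E=U_\perp^\top E$ and $N=n-r+T$. We partition $N\times N$ matrices into a cross-sectional block of size $n-r$ and a temporal block of size $T$, and define
\begin{equation}\label{eq:S}
\cS[R]=\frac1T\begin{pmatrix}\E(\widetilde ER_{22}\widetilde E^\top)&0\\0&\E(\widetilde E^\top R_{11}\widetilde E)\end{pmatrix}
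=\frac1T\sum_h\begin{pmatrix}\tr(J_h^\top R_{22})\,\Gamma_h&0\\0&\tr(\Gamma_h^\top R_{11})\,J_h\end{pmatrix}.
\end{equation}
Here $\Gamma_h=U_\perp^\top\Gamma_\vep(h)U_\perp$, and $J_h$ is the $T\times T$ matrix with entries $\mathbb I(t-t'=h)$. Consider the convex programme
\begin{equation}\label{eq:sdp}
s_*=\inf\big\{\lambda_{\max}\big(R^{-1}+\cS[R]\big):\ R\text{ Hermitian positive definite}\big\}.
\end{equation}

\begin{prop}\label{prop:omega}
\textit{Under Assumptions~\ref{a:f}--\ref{a:e}, \eqref{eq:sdp} has a unique minimiser $M_*$. It is real and block diagonal, and $M_*^{-1}+\cS[M_*]=s_*I$. The localisation matrix and its norm,
\[
\Omega=U_\perp M_{*,11}U_\perp^\top,\qquad\omega=\nm\Omega,
\]
satisfy $\tr\Omega^2\asymp T$ and $1\lesssim\omega\lesssim\sqrt T$.}
\end{prop}

\begin{rem}[Interpretation]
The number $s_*^2$ is the deterministic location of $\wh\mu_{r+1}$. By \eqref{eq:S},
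\begin{equation}\label{eq:D}
M_{*,11}^{-1}=U_\perp^\top\Xi\,U_\perp,\qquad\Xi=s_*I-\sum_hc_h\Gamma_\vep(h),\qquad c_h=T^{-1}\tr(J_h^\top M_{*,22}).
\end{equation}
So $1/\omega$ is the distance from $s_*$ to the largest eigenvalue of a weighted long-run covariance matrix, restricted to the complement of the loadings.
\end{rem}

\subsection{Upper and lower bounds}

\begin{thm}\label{thm:upper}
\textit{Let Assumptions~\ref{a:f}--\ref{a:e} hold, and let $a$ be a deterministic unit vector.
\begin{enumerate}
\item[(i)] For all $1\le k\le(n\wedge T)-r$,
\[
\cE_k(a)\prec\frac{k\omega^2}T,\qquad\max_{i,t}\big|\wh\chi^{(r+k)}_{it}-\chi_{it}\big|\prec\frac{k\omega^2}{\sqrt T}.
\]
\item[(ii)] For one surplus factor,
\[
\cE_1(a)\prec\frac{1+\nm{\Omega a}^2}T,\qquad\max_{i,t}\big|\wh\chi^{(r+1)}_{it}-\chi_{it}\big|\prec\frac{\max_i\nm{\Omega e_i}}{\sqrt T}.
\]
\end{enumerate}}
\end{thm}

By a union bound, part (i) holds for all $k$ simultaneously. It therefore applies to any data-driven $\wh r>r$.

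\begin{thm}\label{thm:lower}
\textit{Let Assumptions~\ref{a:f}--\ref{a:e} hold. Fix $\epsilon\in(0,1)$ and $c_0>0$, and let $a$ be a deterministic unit vector.
\begin{enumerate}
\item[(i)] If $a^\top\Omega a\ge c_0\omega$, then $\cE_k(a)\gtrsim\omega^2/T$ w.h.p.\ for all $k\ge T^\epsilon$.
\item[(ii)] If the innovations are Gaussian and $\nm{U_\Lambda^\top a}\le1/2$, then $\cE_1(a)\ge T^{-1-\epsilon}(a^\top\Omega a)^2$ with probability tending to one.
\end{enumerate}}
\end{thm}

The leading eigenvector of $\Omega$ satisfies the conditions on $a$ in both parts. To pass from portfolios to individual series, call the model \emph{banded} if $\E(\vep_{it}\vep_{jt'})=0$ whenever $|i-j|>K$. Call it \emph{clustered} if the series split into mutually uncorrelated groups of size at most $K$.

\begin{cor}\label{cor}
\textit{Let Assumptions~\ref{a:f}--\ref{a:e} hold.
\begin{enumerate}
\item[(i)] Over-estimation is harmless if and only if $\omega=T^{o(1)}$.
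\item[(ii)] In a banded Gaussian model, for any fixed $k\ge1$, the oracle rate $\max_{i,t}|\wh\chi^{(r+k)}_{it}-\chi_{it}|\prec T^{-1/2}$ holds if and only if $\omega=T^{o(1)}$.
\item[(iii)] In a clustered Gaussian model, for any fixed $k\ge1$,
\[
\max_i\frac1T\sum_t\big(\wh\chi^{(r+k)}_{it}-\chi_{it}\big)^2=T^{o_p(1)}\,\frac{\omega^2}T,\qquad
\max_{i,t}\big|\wh\chi^{(r+1)}_{it}-\chi_{it}\big|=T^{o_p(1)}\,\frac\omega{\sqrt T}.
\]
\item[(iv)] In any clustered model with $\omega^2\asymp T$, we have $\max_iT^{-1}\sum_t(\wh\chi^{(r+k)}_{it}-\chi_{it})^2\gtrsim1$ w.h.p.\ for all $k\ge T^\epsilon$, however small $\epsilon>0$ is.
\end{enumerate}}
\end{cor}

\begin{rem}[Large covariance matrix estimation]
Factor-based covariance estimators require the residuals to satisfy $\max_iT^{-1}\sum_t(\wh\vep_{it}-\vep_{it})^2=o_p(1)$ and $\max_{i,t}|\wh\vep_{it}-\vep_{it}|=O_p(1)$; see Remark~2 of \citet{bc}. For unmodified PCs, Theorem~\ref{thm:upper} gives the first condition when $k\omega^2\le T^{1-\epsilon}$, and both when $k\omega^2\le T^{1/2-\epsilon}$. Corollary~\ref{cor}(iv) shows that the first can fail with bounded idiosyncratic eigenvalues.
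\end{rem}

\section{Examples}\label{sec:ex}

The calculations for this section are in Appendix~\ref{app:ex}.

\begin{ex}[Homogeneous dependence is harmless]\label{ex:hom}
Suppose that $\E(\vep_{i+j,t+h}\vep_{it})=g(j,h)$ with $\sum_{j,h}(1+|j|)|g(j,h)|\le K$. Then $\omega\asymp1$. The PC estimator keeps the oracle rate for every fixed $\wh r\ge r$, whatever the ratio $n/T$ and whether or not $g$ is separable.
\end{ex}

\begin{ex}[A longer sample can be harmful]\label{ex:white}
Suppose that $\bm\vep_t$ is serially uncorrelated and $T/n\to\tau$. Let $\gamma_1\ge\gamma_2\ge\dots$ be the eigenvalues of $\Gamma_0$. Then
\begin{equation}\label{eq:white}
\omega\asymp\frac1{\theta-\gamma_1},\qquad\text{where }\theta>\gamma_1\text{ solves }\ \frac1T\sum_i\frac{\gamma_i^2}{(\theta-\gamma_i)^2}=1 .
\end{equation}
First let $g=o(n)$ of the eigenvalues equal $1+d$, with $g\ge1$ and $d>0$ fixed, and let the others equal one. Then
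\[
\frac{\omega^2}T\asymp\begin{cases}T^{-1}&\text{if }\tau d^2<1,\\T^{-1/3}g^{-2/3}&\text{if }Td^2=n-r-g,\\g^{-1}&\text{if }\tau d^2>1.\end{cases}
\]
No separated eigenvalue is needed for a transition. Let $\gamma_i=\gamma((i-1)/n)$ for a decreasing function with $\gamma(0)-\gamma(u)\asymp u^b$ and $0<b<1/2$. Set $\tau_c=\int_0^1\gamma(u)^2\{\gamma(0)-\gamma(u)\}^{-2}du$, which is the threshold of \citet{klp}. Then $\omega\asymp1$ if $\tau<\tau_c$, and $\omega^2\asymp T$ if $\tau>\tau_c$. This is in line with the simulations of \citet{bc}, where the worst-case error relative to the oracle grows with $T$.
\end{ex}

\begin{ex}[Serial dependence alone can be harmful]\label{ex:serial}
Let the idiosyncratic series be independent with unit variance, so that $\Gamma_\vep(0)=I$. The first series has spectral density $\phi_1$ and all others have spectral density $\phi_0$. Both densities are smooth and positive, and integrals are averages over frequencies, so $\int\phi_0=\int\phi_1=1$. For simplicity take $\bm\lambda_1=0$. Let $n/T\to y$, and let $\theta>\max\phi_0$ solve $\int\phi_0^2/(\theta-\phi_0)^2=y$. If
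\begin{equation}\label{eq:serial}
\int\frac{\phi_1-\phi_0}{\theta-\phi_0}>y,
\end{equation}
then $\omega^2\asymp T$. Condition \eqref{eq:serial} holds for all small $y$ when $\int\phi_0\phi_1>2\int\phi_0^2$, for instance when $\phi_0$ has a narrow peak on which $\phi_1$ concentrates. If instead $\phi_1=\phi_0$, then $\omega\asymp1$ by Example~\ref{ex:hom}. So no condition on $\Gamma_\vep(0)$ alone can decide whether over-estimation is safe.
\end{ex}

\section{Conclusions}\label{sec:conc}

The worst-case cost of over-estimating the factor number is governed by a single number $\omega$. When $\omega$ is bounded, ordinary PCs need no correction, even under serial and cross-sectional dependence. When it grows polynomially, the loss described by \citet{bc} does occur, at the rate $\omega^2/T$.

Our results assume pervasive factors and $n\asymp T$, and are sharp up to $T^{o(1)}$ factors. The lower bound for a bounded surplus uses Gaussianity. For a single series in a general model, our bounds involve $\Omega_{ii}^2$ from below and $(\Omega^2)_{ii}$ from above. We expect the latter to be the true order, but have not proved this.

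\appendix

\section{Proofs of the main results}

\subsection{Preliminaries}\label{app:prem}

Write $\av R=N^{-1}\tr R$, and set
\[
W=\frac1{\sqrt T}\begin{pmatrix}0&\widetilde E\\\widetilde E^\top&0\end{pmatrix},\quad
H=\frac1{\sqrt T}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\quad G=(z-W)^{-1},\quad G_H=(z-H)^{-1}.
\]
The positive eigenvalues of $H$ are $\wh s_j=\wh\mu_j^{1/2}$. Their eigenvectors are $(\wh w_j,\wh v_j)/\sqrt2$, where the $\wh v_j$ are the right singular vectors of $X$. Vectors belonging to one block are padded with zeros.

All random variables below have $L^p$ norms bounded by a fixed power of $N$. For these, $Z\prec\zeta$ is equivalent to $\nm Z_{L^p}\lesssim N^\epsilon\zeta$ for all $p$ and $\epsilon$. By H\"older's and Minkowski's inequalities, $\prec$ is preserved by products and by \emph{mixtures}, meaning countable sums with deterministic weights of bounded total size.

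An $n'\times T$ matrix of innovations has norm at most $C\sqrt T$ w.h.p.; this is standard and follows from \citet{bvh} after truncation. Applying the mixture property to the excess over $C\sqrt T$ gives $\nm E\lesssim\sqrt T$ w.h.p. We fix a large constant $L\ge1$ such that $\nm W\le L$ w.h.p. In a suitable basis, $W$ is $H$ with $r$ rows and columns removed. Hence, by Weyl's inequality and interlacing,
\begin{equation}\label{eq:interlace}
\wh s_r\gtrsim\sqrt n\ \text{ w.h.p.},\qquad\lambda_{r+j}(W)\le\wh s_{r+j}\le\lambda_j(W).
\end{equation}

The covariance matrix of $\operatorname{vec}(E)$ lies between $K^{-1}I$ and $K^2I$. Therefore
\begin{equation}\label{eq:flat}
\cS[R]\asymp\operatorname{diag}\big(N^{-1}\tr(R_{22})\,I,\ N^{-1}\tr(R_{11})\,I\big)\qquad\text{for }R\succeq0 .
\end{equation}
We also have $\cS[R]=\E(W'RW')$, where the Hermitian matrix $W'$ is formed like $W$ after multiplying $\widetilde E$ by an independent uniform phase. So $\cS[R]$ is a finite sum $\sum_\alpha P_\alpha RP_\alpha$ with Hermitian $P_\alpha$. In particular, $\cS$ is completely positive and $\tr(\cS[R]R')=\tr(R\cS[R'])$.

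We use the following known fact about such maps \citep{lehner,ht}; see also Lemma~2.4 and Section~4.1 of \citet{bbvh}. There is a positive semidefinite matrix-valued measure $V$ of total mass $I$, supported in $[-s_*,s_*]$ with $s_*$ as in \eqref{eq:sdp}, such that
\begin{equation}\label{eq:mde}
M(z)=\int\frac{V(d\lambda)}{z-\lambda}\qquad\text{satisfies}\qquad M(z)^{-1}=z-\cS[M(z)]
\end{equation}
outside that interval. Expanding in $1/z$ shows that $V$ is real and block diagonal.

For $0<\kappa\le L$ and $s=s_*+\kappa$, define $\nm a_M=\nm{M(s)a}$ and
\[
\beta=-\av{M'(s)},\quad\sigma=\av{M(s)^3},\quad\rho=\kappa\beta,\quad\gamma=\kappa\beta^2\sigma,\quad q=N\kappa^2\beta,\quad\Psi=\sqrt{\beta/N}.
\]
Note that $\Psi/\rho=q^{-1/2}$. By \eqref{eq:mde}, $q$ and $-\kappa^2M'(s)$ increase with $\kappa$, while $\beta$, $\sigma$ and $M(s)$ decrease. The following lemmas are proved in Appendix~\ref{app:further}.

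\begin{lem}\label{lem:det}
\textit{Write $M=M(s)$ and $U=I-\cS[M']$.
\begin{enumerate}
\item[(i)] We have $s_*\asymp1$, $M\succeq I/s$, $\beta\wedge\sigma\gtrsim1$, $U\asymp\beta I$, $-M'\asymp\beta M^2$, $\av{M^2}\asymp1$ and $\nm{M_{22}}\lesssim1$.
\item[(ii)] We have $\gamma\asymp-\kappa\beta'/\beta$ and $\rho\nm M+\gamma\asymp1$. In particular, $q\lesssim N\kappa^{3/2}$.
\item[(iii)] We have $(1+C\rho\omega)^{-1}M_*\preceq M\preceq M_*$, $\nm{M_*}\asymp\omega$ and $\nm a_M\lesssim\nm{M_*a}$. If $q\ge1$, then $\rho\omega\lesssim q$ and $\kappa^2\beta\nm M^2\gtrsim\omega^2/N$.
\item[(iv)] If $a$ is real with $\nm a\le1$ and $a^\top Ma\gtrsim\nm M$, then $\kappa\,a^\top M''a\gtrsim-a^\top M'a\asymp\beta\nm M^2$.
\item[(v)] Let $z=s+\mathrm i\eta$ with $0<\eta\le\kappa$. Then $M(z)^*M(z)\asymp M^2$. For each $B$, the equation $R-\cS[M(z)RM(z)]=B$ has a solution with $\nm R\lesssim\beta\nm B$.
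\end{enumerate}}
\end{lem}

Part (ii) replaces the usual assumption of a regular edge. At every scale $\kappa$, either the edge carries a fixed share of $\beta$, or $M$ is as large as an isolated eigenvalue would make it.

\begin{lem}[Local law]\label{lem:ll}
\textit{Fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $z=s+\mathrm i\eta$ with $0<\eta\le\kappa\le L$ and $N\eta^2\beta\ge N^\epsilon$, then for deterministic $a,b\in\mathbb C^N$,
\[
a^\top\{G-M(z)\}b\prec\Psi\nm a_M\nm b_M,\qquad\av{G-M(z)}\prec\Psi,\qquad\nm{Ga}\prec\sqrt\beta\,\nm a_M .
\]
\item[(ii)] If $q(\kappa)\ge N^\epsilon$, then $\lambda_1(W)\le s_*+\kappa/2$ w.h.p.
\end{enumerate}}
\end{lem}

\begin{lem}\label{lem:H}
\textit{Let $q\ge N^\epsilon$ and $\eta\in\{\kappa/2,\kappa\}$. Let $a\in\R^n$ and $b\in\R^T$ be unit vectors, and put $a_\perp=U_\perp^\top a$. Then
\[
a^\top G_Ha-a_\perp^\top M(z)a_\perp\prec\Psi(1+\nm{a_\perp}_M^2),\qquad\nm{G_Ha}^2\prec\beta(1+\nm{a_\perp}_M^2),\qquad\nm{G_Hb}^2\prec\beta .
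\]}
\end{lem}

\begin{lem}\label{lem:mass}
\textit{Let $\nu$ be a finite measure on $(-\infty,s_*]$, and let $I_j=\int(s-\lambda)^{-j}d\nu$ satisfy $\kappa I_3\ge\gamma_0I_2$ for some $\gamma_0\in(0,1]$. Let $\wh\nu$ be a measure on $\R$ such that
\[
\Big|\int|s+\mathrm i\eta-\lambda|^{-2}\,d(\wh\nu-\nu)\Big|\le\gamma_0^2I_2/10\qquad\text{for }\eta\in\{\kappa/2,\kappa\}.
\]
Then $\wh\nu\{\lambda:|\lambda-s|\le5\kappa/\gamma_0\}\ge\gamma_0^2\kappa^2I_2/50$.}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (i).} Choose $\kappa$ with $q=N^{\epsilon/2}$. Then $\kappa\to0$, since $\beta\gtrsim1$. By Lemma~\ref{lem:det}(ii)--(iii),
\[
a_\perp^\top Ma_\perp\gtrsim\omega\wedge\rho^{-1}\gtrsim\nm M .
\]
Apply Lemma~\ref{lem:mass} to $\nu=a_\perp^\top Va_\perp$ and to the spectral measure $\wh\nu$ of $H$ at $a$. By Lemma~\ref{lem:det}(iv), $I_2\asymp\beta\nm M^2$ and we may take $\gamma_0\asymp1$. Taking imaginary parts in Lemma~\ref{lem:H}, the discrepancy between the two measures is $\prec\Psi\nm M^2/\kappa\asymp q^{-1/2}I_2$. Hence, w.h.p.,
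\begin{equation}\label{eq:star}
\sum_{j:\,|\wh s_j-s|\le C\kappa}(a^\top\wh w_j)^2\gtrsim\kappa^2\beta\nm M^2\gtrsim\frac{\omega^2}N .
\end{equation}
By Lemma~\ref{lem:ll}, the number of eigenvalues of $W$ above $s-C\kappa$ is w.h.p.\ at most $C'\kappa^2\nm{G(s+\mathrm i\kappa)}_2^2\prec q$. By \eqref{eq:interlace}, every index in \eqref{eq:star} therefore satisfies $r<j\le r+T^\epsilon$. These indices have $\wh\mu_j\asymp1$, which proves (i).

We record a consequence. Taking $a$ to be the leading eigenvector of $\Omega$ shows that the sum in \eqref{eq:star} is not empty. Thus, for $q=N^{\epsilon/2}$,
\begin{equation}\label{eq:rigid}
s-C\kappa\le\wh s_{r+1}\le s-\kappa/2\qquad\text{w.h.p.}
\end{equation}

\emph{Part (ii).} Now choose $q=N^{\epsilon/4}$. Let $(\theta_j,\psi_j)$ be the eigenpairs of the compression of $H$ to $a^\perp$, in decreasing order, and let $h_j=\psi_j^\top Ha$. The Schur complement formula gives
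\[
g(z):=\frac1{a^\top G_H(z)a}=z-\sum_j\frac{h_j^2}{z-\theta_j}.
\]
Since $\nm{U_\Lambda^\top a}\le1/2$, the singular values of $(I-aa^\top)\Lambda$ are of order $\sqrt n$. So, w.h.p., $\theta_r\gtrsim\sqrt n$ and $\theta_{r+1}\le\wh s_{r+1}\le s-\kappa/2$, with the convention $\theta_0=\infty$.

Conditionally on $(I-aa^\top)E$, the vector $E^\top a$ is Gaussian with covariance at least $K^{-1}I$. The vector $\psi_{r+1}$ is then fixed, and its temporal part has norm $1/\sqrt2$. Hence
\begin{equation}\label{eq:anti}
h_{r+1}^2\ge N^{-1-\epsilon/4}\qquad\text{with probability }1-O(N^{-\epsilon/8}).
\end{equation}

Put $m_a=a_\perp^\top M(s)a_\perp$, so that $1\lesssim m_a\lesssim1/\rho$. For $\lambda<s$ we have $(s-\lambda)^{-1}\ge\operatorname{Re}(s+\mathrm i\kappa-\lambda)^{-1}$. The $r$ large eigenvalues of $H$ contribute $O(n^{-1/2})$ to $a^\top G_Ha$, and $\operatorname{Re}M(s+\mathrm i\kappa)\succeq M(s)/2$. The error in Lemma~\ref{lem:H} is $\prec\Psi\nm Mm_a\lesssim q^{-1/2}m_a$. Consequently $a^\top G_H(s)a\ge m_a/3$, that is, $0<g(s)\le3/m_a$ w.h.p.

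It follows that $g$ has a root $\lambda\in(\theta_{r+1},s)$. By interlacing, $\lambda=\wh s_{r+1}$, and $(a^\top\wh w_{r+1})^2=2/g'(\lambda)$. Put $d=\lambda-\theta_{r+1}$ and $t=s-\lambda\ge\kappa/2$. In the identity
\[
\frac{g(s)}t=1+\sum_j\frac{h_j^2}{(\lambda-\theta_j)(s-\theta_j)}
\]
all terms are non-negative, and $(s-\theta_j)/(\lambda-\theta_j)\le(t+d)/d$ for every $j$. Therefore
\[
g'(\lambda)\le\frac{t+d}{td}\,g(s),\qquad g(s)\ge\frac{t\,h_{r+1}^2}{d(t+d)} .
\]
If $d\ge t$, then $g'(\lambda)\le2g(s)/t$. Otherwise $g'(\lambda)\le2g(s)/d\le4g(s)^2/h_{r+1}^2$. Since $\kappa m_a\gtrsim\kappa\rho m_a^2=qm_a^2/N$, in both cases
\[
(a^\top\wh w_{r+1})^2\gtrsim m_a^2\,(N^{-1}\wedge h_{r+1}^2).
\]
Finally, $m_a\gtrsim a^\top\Omega a/q$ by Lemma~\ref{lem:det}(iii), and $\wh\mu_{r+1}\asymp1$ by \eqref{eq:rigid}. With \eqref{eq:anti}, this gives $\cE_1(a)\gtrsim N^{-1-3\epsilon/4}(a^\top\Omega a)^2$. \qed

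\subsection{Proof of Theorem~\ref{thm:upper}}

We have $\wh s_{r+1}\le L$ w.h.p., and
\[
\wh\chi^{(r+k)}_{it}-\wh\chi^{(r)}_{it}=\sqrt T\sum_{j=r+1}^{r+k}\wh s_j\,(e_i^\top\wh w_j)(e_t^\top\wh v_j).
\]
By Proposition~\ref{prop:oracle} and the Cauchy--Schwarz inequality, it suffices to bound the projections of $\wh w_j$ and $\wh v_j$ on deterministic unit vectors $a$ and $b$. Fix a small $\epsilon>0$.

\emph{Part (ii).} Take $q=N^{\epsilon/2}$ and $z=s+\mathrm i\kappa$. By \eqref{eq:rigid} and Lemmas~\ref{lem:H} and~\ref{lem:det}(iii),
\[
(a^\top\wh w_{r+1})^2\lesssim\kappa^2\nm{G_Ha}^2\prec\frac qN(1+\nm{\Omega a}^2),\qquad(b^\top\wh v_{r+1})^2\prec\frac qN .
\]
Since $\epsilon$ is arbitrary and $\max_i\nm{\Omega e_i}\gtrsim1$, part (ii) follows.

\emph{Part (i).} We show that
\begin{equation}\label{eq:sumk}
\sum_{j=r+1}^{r+k}\big\{(a^\top\wh w_j)^2+(b^\top\wh v_j)^2\big\}\prec N^\epsilon\,\frac{k\omega^2}N .
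\end{equation}
This is trivial if $kN^\epsilon>q(1)\asymp N$. Otherwise define $\kappa_1$ by $q(\kappa_1)=kN^\epsilon$. Let $\kappa_2$ be the smallest $\kappa\in[\kappa_1,1]$ with $\gamma(\kappa)\ge1/\log N$; it exists because $\gamma(1)\asymp1$. Put $f(\kappa)=\kappa^2\beta\nm M^2=(\rho\nm M)^2/\beta$. We claim that
\begin{equation}\label{eq:f}
f(\kappa_2)\lesssim f(\kappa_1)\lesssim N^\epsilon k\omega^2/N .
\end{equation}
The second inequality follows from $\nm M\lesssim\omega$. For the first, suppose $\kappa_2>\kappa_1$. On $[\kappa_1,\kappa_2)$ we have $-\kappa\beta'/\beta\lesssim1/\log N$, and $\kappa_1\gtrsim N^{-2/3}$. So $\beta(\kappa_2)\asymp\beta(\kappa_1)$. As $\gamma(\kappa_1)$ is small, Lemma~\ref{lem:det}(ii) gives $f(\kappa_1)\gtrsim1/\beta(\kappa_1)$. The same lemma gives $f(\kappa_2)\lesssim1/\beta(\kappa_2)$. This proves \eqref{eq:f}.

Now take $\kappa=\kappa_2$. Apply Lemma~\ref{lem:mass} to $\nu=\tr V$ and to the eigenvalue counting measure of $W$, with $\gamma_0\asymp1/\log N$. Its hypothesis holds w.h.p.\ by Lemma~\ref{lem:ll}(i). Thus $W$ has at least $c\,q(\kappa_2)/\log^2N\ge r+k$ eigenvalues within $C\kappa_2\log N$ of $s$. By \eqref{eq:interlace} and Lemma~\ref{lem:ll}(ii), all of $\wh s_{r+1},\dots,\wh s_{r+k}$ lie within this distance of $s$. With $z=s+\mathrm i\kappa_2$, the left-hand side of \eqref{eq:sumk} is therefore at most
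\[
C\kappa_2^2\log^2(N)\,\big(\nm{G_Ha}^2+\nm{G_Hb}^2\big)\prec f(\kappa_2).
\]
Together with \eqref{eq:f}, this proves \eqref{eq:sumk}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Sufficiency in (i) and (ii) is Theorem~\ref{thm:upper}. For necessity in (i), suppose that $\omega\ge T^c$ along a subsequence, for some small $c>0$. Theorem~\ref{thm:lower}(i) with $k=\lceil T^c\rceil$ gives $\cE_k(a)\gtrsim T^c\,k/T$ at the leading eigenvector of $\Omega$.

For the other parts we first show that
\begin{equation}\label{eq:diag}
\max_i\Omega_{ii}\gtrsim\omega\ \text{ in clustered models},\qquad\max_i\Omega_{ii}\gtrsim\sqrt\omega\ \text{ in banded models}.
\end{equation}
The matrix $\Xi$ in \eqref{eq:D} has $\lambda_{\min}(\Xi)\le1/\omega$. Since $|c_h|\lesssim1$, it has bounded absolute row sums in both cases. Let $v$ be a unit vector supported on $l=o(n)$ coordinates. The rows of $U_\Lambda$ have norm $O(n^{-1/2})$, so $\nm{U_\Lambda^\top v}+\nm{U_\Lambda^\top\Xi v}\lesssim\sqrt{l/n}$. By the Cauchy--Schwarz inequality,
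\begin{equation}\label{eq:jensen}
l\max_i\Omega_{ii}\ge v^\top\Omega v\ge\frac{\nm{v_\perp}^4}{v_\perp^\top M_{*,11}^{-1}v_\perp}\gtrsim\frac1{v^\top\Xi v+Cl/n}.
\end{equation}
In a clustered model, $\Xi$ has a lowest eigenvector supported on one cluster, and \eqref{eq:jensen} gives the claim.

In a banded model, take $l\asymp\sqrt\omega$. Choose $O(1/l)$-Lipschitz functions $\varphi_u$ on $\{1,\dots,n\}$ with $\sum_u\varphi_u^2=1$, supported on intervals of length $l$ with bounded overlap. Regard them as diagonal matrices. The $(i,j)$ entry of $\Xi-\sum_u\varphi_u\Xi\varphi_u$ is $\frac12\Xi_{ij}\sum_u\{\varphi_u(i)-\varphi_u(j)\}^2$, so this matrix has norm $O(l^{-2})$. Hence some $v$ supported on one interval has $v^\top\Xi v\lesssim1/\omega$. Since $l/n\lesssim1/\omega$, \eqref{eq:jensen} completes the proof of \eqref{eq:diag}.

Necessity in (ii) follows from \eqref{eq:diag}, Theorem~\ref{thm:lower}(ii) with $a=e_i$, and Proposition~\ref{prop:oracle}. Part (iv) follows in the same way from Theorem~\ref{thm:lower}(i).

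In (iii), the upper bounds come from Theorem~\ref{thm:upper}. When $\omega\ge T^\epsilon$, the lower bounds follow as in (ii). When $\omega<T^\epsilon$, note that $\Lambda F^\top$ has rank $r$. By the Eckart--Young theorem and \eqref{eq:rigid}, $\sum_{i,t}(\wh\chi^{(r+k)}_{it}-\chi_{it})^2\ge T\wh\mu_{r+1}\gtrsim T$, which suffices. \qed

\section{Further proofs}\label{app:further}

\subsection{Proofs of Lemma~\ref{lem:det} and Proposition~\ref{prop:omega}}

\emph{Part (i).} Taking $R=I$ in \eqref{eq:sdp} gives $s_*\lesssim1$. From \eqref{eq:mde}, $M\succeq I/s$ and $\cS[M]\preceq sI$. So $s_*\gtrsim1$ by \eqref{eq:flat}. Differentiating \eqref{eq:mde} gives
\begin{equation}\label{eq:der}
(M^{-1})'=U,\quad-M'=MUM,\quad U=I+\cS[MUM],\quad M''=2MUMUM+M\cS[M'']M .
\end{equation}
Both $R=-M'$ and $R=M''$ are positive semidefinite and satisfy $R\succeq M\cS[R]M$. By \eqref{eq:flat} and $M\succeq I/s$, the traces of their two blocks are comparable. Hence $\cS[R]\asymp\av RI$ for both. As $\beta\ge\av{M^2}\gtrsim1$, we obtain $U\asymp\beta I$ and $-M'\asymp\beta M^2$. Taking traces gives $\av{M^2}\asymp1$.

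The matrix $B=M_{22}^{-1}=sI-\sum_hb_hJ_h$ is Toeplitz, with $|b_h|\lesssim\nm{\Gamma_h}\av M$. So $\sum_h|h||b_h|\lesssim1$ by Assumption~\ref{a:e}(ii). Let $d=\lambda_{\min}(B)$. Cut $\{1,\dots,T\}$ into intervals of length $l$ at a uniformly random offset, and delete the entries of $B$ that join different intervals. The expected change is $\sum_hb_h(1\wedge|h|/l)J_h$, which has norm at most $C/l$. Hence some unit vector $v$ supported on an interval of length $l$ has $v^\top Bv\le d+C/l$. It has $\lfloor T/l\rfloor$ translates with disjoint supports. By Jensen's inequality,
\begin{equation}\label{eq:toep}
N\gtrsim\tr B^{-2}\ge\lfloor T/l\rfloor\,(d+C/l)^{-2}.
\end{equation}
So $d\ge cl^{-1/2}-C/l$, and a large fixed $l$ gives $d\gtrsim1$.

\emph{Proposition~\ref{prop:omega}.} By monotonicity and $\av{M^2}\lesssim1$, the limit $M_*=\lim_{s\downarrow s_*}M(s)$ exists. It solves $M_*^{-1}+\cS[M_*]=s_*I$, so it is a minimiser. The stated bounds, and $\nm{M_*}\asymp\omega$, follow from part (i).

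For uniqueness, let $Z(R)=s_*I-R^{-1}-\cS[R]$, which is concave in $R$. Suppose that $Z(R)\succeq0$ and $Z(R)\neq0$. Then $R_1=(s_*I-\cS[R])^{-1}\preceq R$ and $R_1\neq R$. So $Z(R_1)=\cS[R-R_1]$ is positive semidefinite, and definite on one block. Repeating the step gives $R_2$ with $Z(R_2)$ definite on the other block. Then $Z((R_1+R_2)/2)$ is positive definite, contradicting \eqref{eq:sdp}. Thus $Z$ vanishes on the convex set of minimisers, and strict convexity of the inverse gives uniqueness.

\emph{Part (ii).} By \eqref{eq:mde}, $\beta M^2\asymp-M'\preceq M/\kappa$, so $\rho\nm M\lesssim1$. Multiply the last identity in \eqref{eq:der} by $U$, take traces, and use $\cS[MUM]=U-I$. This gives
\[
-\beta'=\av{M''}=2\av{(MU)^3}\asymp\beta^3\sigma .
\]
Hence $\gamma\asymp-\kappa\beta'/\beta$, and the latter is at most $2$ by \eqref{eq:mde}.

Suppose now that $\rho\nm M$ and $\gamma$ are both below a small constant. Put $t=4\kappa$ and $R=(M^{-1}-tU)^{-1}$. Then $R$ is positive definite, $R\preceq2M$, and $R=M+tMUM+t^2MURUM$. By \eqref{eq:der}, \eqref{eq:flat} and H\"older's inequality,
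\[
R^{-1}+\cS[R]=(s-t)I+t^2\cS[MURUM]\preceq(s-4\kappa+C\kappa\gamma)I\preceq(s_*-\kappa)I .
\]
This contradicts \eqref{eq:sdp}.

\emph{Part (iii).} We have $(\beta^{-2})'\asymp\sigma$, and $\sigma$ is decreasing. Hence $\beta(\kappa')^{-2}\gtrsim(\kappa'/\kappa)\beta(\kappa)^{-2}$ for $\kappa'<\kappa$, and so $\int_0^\kappa\beta\lesssim\rho$. Integrating $(M^{-1})'=U$ yields
\begin{equation}\label{eq:inv}
0\preceq M^{-1}-M_*^{-1}\preceq C\rho I .
\end{equation}
This gives the first claim. The identity $M=M_*-M(M^{-1}-M_*^{-1})M_*$ and $\rho\nm M\lesssim1$ give $\nm a_M\lesssim\nm{M_*a}$.

Next, $(\rho\nm M)^3\le\rho^3N\sigma=q\gamma\lesssim q$. Choose $\kappa_0$ at which $q$ equals a sufficiently small constant. By \eqref{eq:inv}, at $\kappa_0$ we have $\nm M\asymp\omega$, so that $\rho\omega\lesssim1$ and $\kappa^2\beta\nm M^2\asymp\omega^2/N$. If $q(\kappa)\ge1$, then $\kappa\ge\kappa_0$. The remaining claims follow because $\rho/q=1/(N\kappa)$ decreases, while $\kappa^2\beta\nm M^2$ is comparable to the increasing function $\nm{\kappa^2M'}$.

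\emph{Part (iv).} The hypothesis gives $\nm{Ma}\asymp\nm M$, so $-a^\top M'a\asymp\beta\nm M^2$. By \eqref{eq:der} and the Cauchy--Schwarz inequality,
\[
a^\top M''a\ge\frac{2(a^\top M'a)^2}{a^\top Ma}+c\av{M''}\nm{Ma}^2\gtrsim\frac{\beta\nm M^2}\kappa\,(\rho\nm M+\gamma).
\]
Now apply part (ii).

\emph{Part (v).} Let $R_z=-\im M(z)/\eta=\int|z-\lambda|^{-2}V(d\lambda)\asymp-M'$, and let $U_z=I+\cS[R_z]\asymp\beta I$. The imaginary part of \eqref{eq:mde} reads
\[
R_z=M(z)^*U_zM(z)=M(z)U_zM(z)^*,
\]
which proves the first claim. Define $\mathcal T=\cS[M(z)\cdot M(z)]$, $\mathcal T_1=\cS[M(z)\cdot M(z)^*]$ and $\mathcal T_2=\cS[M(z)^*\cdot M(z)]$. Since $U_z=I+\mathcal T_iU_z$, we have $\sum_{j\ge0}\mathcal T_i^jI\preceq U_z$ for $i=1,2$. If $\nm B\le1$, complete positivity and induction give
\[
\begin{pmatrix}\mathcal T_1^jI&\mathcal T^jB\\(\mathcal T^jB)^*&\mathcal T_2^jI\end{pmatrix}\succeq0 .
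\]
Summing over $j$ shows that $R=\sum_j\mathcal T^jB$ converges and that $\nm R\le\nm{U_z}$. \qed

\subsection{Proof of Lemma~\ref{lem:ll}}

In this proof $M=M(z)$, and $B,B',\dots$ denote deterministic block-diagonal matrices of bounded norm. We may write
\[
W=T^{-1/2}\sum_{i\le n'}\sum_{u\in\mathbb Z}\xi_{iu}V_{iu},\qquad V_{iu}=\sum_\ell\nm{A_\ell}\big(\vc_i^\ell\vd_u^{\ell\top}+\vd_u^\ell\vc_i^{\ell\top}\big).
\]
Here $\vc_i^\ell$ is the $i$-th column of $U_\perp^\top A_\ell/\nm{A_\ell}$, placed in the cross-sectional block. The vector $\vd_u^\ell$ is $e_{u+\ell}$ in the temporal block, or zero if $u+\ell\notin[1,T]$.

Any product of the $V_{iu}$ is a mixture over the lags. We therefore fix the lags and drop them from the notation; the index $u$ then takes at most $T$ values. Let $\mu_i=1+\max\nm{\vc_i}_M$, the maximum being over the lags present. We have $\sum_i\nm{Re_i}^p\le\nm R_p^p$ for $p\ge2$ and any orthonormal basis. So Lemma~\ref{lem:det} gives
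\begin{equation}\label{eq:mu}
\nm{\vd_u}_M\lesssim1,\qquad\mu_i\lesssim1/\rho,\qquad N^{-1}\sum_i\mu_i^2\lesssim1,\qquad N^{-1}\sum_i\mu_i^3\lesssim\sigma\lesssim\frac1{\rho\beta}.
\end{equation}

By \eqref{eq:S}, $\cS[R]=\sum_k\pi_k\av{B_k'R}B_k$ for some probability weights $\pi_k$. We include a dummy term with $\pi_0=1/2$, $B_0'=I$ and $B_0=0$. Define
\[
\Delta=G-M,\quad Y_k=\av{B_k'\Delta},\quad\vartheta^2=\sum_k\pi_k|Y_k|^2,\quad\Theta=\cS[\Delta]=\sum_k\pi_kY_kB_k,\quad D=WG-\cS[G]G .
\]
From $(z-W)G=I$ and \eqref{eq:mde},
\begin{equation}\label{eq:self}
D=(M^{-1}-\Theta)G-I,\qquad\Delta=MD+M\Theta G .
\end{equation}

Put $\mathcal K[R]=\E(WRW)-\cS[R]$ and $\mathcal C[R]=\E\{W\tr(WR)\}$. Since $\E(\widetilde E_{it}\widetilde E_{jt'})=\sum_h(\Gamma_h)_{ij}(J_h)_{tt'}$, both are mixtures of terms $N^{-1}BRB'$ and $N^{-1}BR^\top B'$. Write $\nabla_R$ for the derivative in $W$ along $R$, extended complex-linearly, and put $\partial=\nabla_{V_{iu}}$. For deterministic $Q$ and smooth $\mathcal F$, the cumulant expansion \citep[Lemma~2.4]{hkr} gives
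\begin{align}
\E\{\tr(QD)\mathcal F\}={}&\E\{\tr(Q\mathcal K[G]G)\mathcal F\}+\E\,\nabla_{\mathcal C[GQ]}\mathcal F\notag\\
&+\sum_{m=2}^{m_0}\sum_{i,u}\frac{\operatorname{cum}_{m+1}(\xi_{iu})}{m!\,T^{(m+1)/2}}\,\E\,\partial^m\{\tr(QV_{iu}G)\mathcal F\}+\mathcal R_{m_0}.\label{eq:cum}
\end{align}
Step~4 shows that the remainder $\mathcal R_{m_0}$ is below any prescribed power of $N$ when $m_0$ is large.

Let $\delta>0$ be small relative to $\epsilon$. Write $Z\precsim\zeta$ for $Z\prec N^{C\delta}\zeta$ with an absolute constant $C$. A term of order $m$ in \eqref{eq:cum} incurs $O(m)$ such losses, which we account for at the end of each estimate. In Steps 1--4 we consider a point $z$ with $\eta\le\kappa\le L$ and $q\ge N^\epsilon$, and assume that for all deterministic $a,b$,
\begin{equation}\label{eq:apriori}
\frac1{N\eta}\precsim\Psi,\qquad\nm{Ga}\precsim\sqrt\beta\,\nm a_M,\qquad a^\top\Delta b\precsim\rho\,\nm a_M\nm b_M .
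\end{equation}
Then $N^{-1/2}\lesssim\Psi\le N^{-\epsilon/2}\rho$ and $\rho\lesssim1$. Since $\rho\nm a_M\lesssim\nm a$, we also have
\begin{equation}\label{eq:entry}
a^\top Gb=b^\top Ga\precsim\nm a\,\nm b_M .
\end{equation}

\paragraph{Step 1: $a^\top Db\precsim\Psi\nm a\nm b_M$.}
Normalise $\nm a=\nm b_M=1$, and put $Z=a^\top Db$. We apply \eqref{eq:cum} with $Q=ba^\top$ and $\mathcal F=Z^{p-1}\bar Z^p$. By \eqref{eq:self},
\begin{equation}\label{eq:Z}
Z=(M^{-1}a)^\top Gb-\sum_k\pi_k\,\frac{Y_k}\rho\,(\rho B_k^\top a)^\top Gb-a^\top b .
\end{equation}
Each of the vectors $b'=M^{-1}a$ and $b'=\rho B_k^\top a$ has $\nm{b'}_M\lesssim1$. Moreover $Y_k\precsim\rho$ by \eqref{eq:apriori} and $\av{M(s)^2}\lesssim1$, and $a^\top B_kGb\precsim1$ by \eqref{eq:entry}.

The first term of \eqref{eq:cum} involves $N^{-1}a^\top BGB'Gb\precsim\Psi^2/\rho\le\Psi$. In the second, the direction is a mixture of $N^{-1}vg^\top$ and $N^{-1}gv^\top$, where $v$ is deterministic and bounded and $\nm g\precsim\sqrt\beta$. In such a direction,
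\[
\nabla(b'^\top Gb)\precsim\frac\beta N=\Psi^2,\qquad|\nabla Y_k|\lesssim\frac{\nm g\,\nm G\,\nm{Gv}}{N^2}\precsim\frac{\Psi^2}{N\eta\rho}\precsim\Psi^2 .
\]
So $\nabla Z\precsim\Psi^2$, and likewise for $\bar Z$.

Now let $m\ge2$. Call a \emph{chain} any expression of the form
\[
a^\top VG\cdots VGb,\qquad b'^\top GVG\cdots VGb\qquad\text{or}\qquad\av{B'GVG\cdots VG},
\]
with at least one $V=V_{iu}$. Write each $V$ as $\vc\vd^\top$ or $\vd\vc^\top$. A chain is then bounded by two \emph{ends} times a product of inner entries. By \eqref{eq:entry}, the inner entries satisfy $\vc^\top G\vc\precsim\mu_i$, $\vc^\top G\vd\precsim1$ and $\vd^\top G\vd\precsim1$. With $\mathsf v\in\{\vc_i,\vd_u\}$, an end is one of
\[
|a^\top\mathsf v|,\qquad|\mathsf v^\top Gb|,\qquad|\mathsf v^\top Gb'|,\qquad N^{-1/2}\nm{G\mathsf v}.
\]
Each end is $\precsim1$, and its root mean square over its index is $\precsim\Psi$. The same is true of $\Psi\mu_i$. The end $|a^\top\mathsf v|$ has the smaller root mean square $O(N^{-1/2})$.

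Consider a term in which $h$ factors of $\mathcal F$ are differentiated. By \eqref{eq:Z}, it is bounded by $|Z|^{2p-1-h}\rho^{-h'}$ times a product of $g=1+h+h'$ chains. Here $h'$ counts the factors in which both $Y_k$ and $G$ are differentiated. The chains contain $m+1$ copies of $V$ in total. Suppose that $n_\vc$ ends are of type $\vc$ and $n_\vd$ are of type $\vd$, so that $n_\vc+n_\vd=2g$ and $n_\vc,n_\vd\le m+1$. At most $\iota=\lfloor(m+1-n_\vc)/2\rfloor$ inner entries are of type $\vc^\top G\vc$. We bound their product by $\Psi^{-\iota}(\Psi\mu_i)^\iota$.

The sum over $(i,u)$ now factorises. In each of the two sums, use the root mean square bound for up to two factors, including $|a^\top\mathsf v|$ where it occurs, and the uniform bound for the rest. As $N^{-1/2}\lesssim\Psi$, the sum of the chain products, multiplied by $T^{-(m+1)/2}$, is
\[
\prec N^{Cm\delta}\,\Psi^\alpha,\qquad\alpha=m-3-\iota+\min(2,n_\vc+\iota)+\min(2,n_\vd).
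\]
We claim that $\alpha\ge g$ and $4\alpha\ge m+1$. There are three cases.
\begin{itemize}
\item If $n_\vc+\iota\le1$, then $n_\vc+2\iota\ge m$ forces $(m,n_\vc,\iota,n_\vd)=(2,0,1,2)$. So $\alpha=g=1$.
\item If $n_\vc+\iota\ge2$ and $n_\vd\ge2$, then $\alpha=m+1-\iota\ge(m+1+n_\vc)/2\ge g$.
\item If $n_\vc+\iota\ge2$ and $n_\vd\le1$, then $\alpha\ge g+(m-3+n_\vd)/2$. As $\alpha$ is an integer, $\alpha\ge g\ge1$. Also $\alpha\ge(m-1)/2$.
\end{itemize}
This proves the claim. Hence $N^{Cm\delta}\Psi^\alpha\rho^{-h'}\le(N^{4C\delta}\Psi)^g\rho^{-h'}\le(N^{4C\delta}\Psi)^{h+1}$. By H\"older's inequality, after enlarging $C$,
\[
\nm Z_{L^{2p}}^{2p}\lesssim\sum_{h=0}^{2p-1}(N^{C\delta}\Psi)^{h+1}\,\nm Z_{L^{2p}}^{2p-1-h}.
\]
Thus $\nm Z_{L^{2p}}\lesssim N^{C\delta}\Psi$ for every $p$, as required.

\paragraph{Step 2: entries of $\Delta$ when $\vartheta$ is small.}
Let $\mathcal A=\{\vartheta\le3N^\delta\Psi\}$. By \eqref{eq:self},
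\[
a^\top\Delta b=(Ma)^\top Db+\sum_k\pi_kY_k(B_k^\top Ma)^\top Gb .
\]
Step~1 and \eqref{eq:entry} therefore give
\begin{equation}\label{eq:iso}
\mathbb I_{\mathcal A}\,a^\top\Delta b\precsim\Psi\nm a_M\nm b_M .
\end{equation}
Expand $M$ in its singular value decomposition and apply \eqref{eq:apriori} or \eqref{eq:iso} to each term. H\"older's inequality with three exponents equal to $3$ yields
\begin{equation}\label{eq:three}
\nm{GBMB'G}_1\precsim\beta N\sigma\lesssim N/\rho,\qquad\mathbb I_{\mathcal A}\,\av{BMB'\Delta}\precsim\Psi\sigma .
\end{equation}

\paragraph{Step 3: w.h.p., $\vartheta\notin[N^{-\epsilon/8}\Psi,\,N^\delta\Psi]$.}
Put $\Phi=\Psi^2/\rho$ and $\Phi_1=(\Psi\Phi)^{1/2}$, so that $\Phi\le\Phi_1\le N^{-\epsilon/4}\Psi$. Let $R_k$ solve $R_k-\cS[MR_kM]=B_k'$ as in Lemma~\ref{lem:det}(v). The matrix $Q=Q_k=R_kM/\beta$ has the form $BM$. By \eqref{eq:self},
\begin{equation}\label{eq:Y}
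Y_k=\av{R_k(\Delta-M\Theta M)}=\beta\av{QD}+\beta\av{Q\Theta\Delta}.
\end{equation}
On $\mathcal A$, the last term is $\precsim\beta\Psi^2\sigma\lesssim\Phi$ by \eqref{eq:three}.

Fix $\vartheta_0\in[N^{-\epsilon/8}\Psi,N^\delta\Psi]$. Let $\phi:\R\to[0,1]$ be smooth, equal to one on $[1,4]$ and supported in $[1/4,9]$. Put $\varphi=\phi(\vartheta^2/\vartheta_0^2)$; this function and its derivatives vanish outside $\mathcal A$. We estimate
\[
\E(\vartheta^2\varphi^p)=\sum_k\pi_k\E(Y_k\mathcal F_k),\qquad\mathcal F_k=\bar Y_k\varphi^p,
\]
by \eqref{eq:Y} and \eqref{eq:cum}. Regard $(\mathcal F_k)$ as a function of $Y=(Y_k)$ in $\ell^2(\pi)$. Its $h$-th derivative is $O(\vartheta_0^{1-h}\varphi^{(p-h)_+}\mathbb I_{\mathcal A})$. We show that, on $\mathcal A$, the coefficient multiplying this derivative is $\prec(N^{C\delta}\Phi_1)^{h+1}$.

For the first two terms of \eqref{eq:cum}, which have $h=0$ and $h=1$, \eqref{eq:three} gives the coefficients
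\[
\frac\beta{N^2}\nm{GQBG}_1\precsim\Phi,\qquad\frac\beta{N^3}\nm G\,\nm{GQBG}_1\precsim\frac\Phi{N\eta}\precsim\Phi_1^2 .
\]
For $m\ge2$, put $\mathcal Z_j=\tr(QV_{iu}\,\partial^jG)$. The coefficient is at most a constant times
\begin{equation}\label{eq:coef}
\beta N^{-(m-1)/2}\,\frac1{N^2}\sum_{i,u}|\mathcal Z_j|\prod_{l=1}^h|\partial^{j_l}Y|,\qquad j+j_1+\dots+j_h=m,\quad j_l\ge1 .
\end{equation}
By \eqref{eq:apriori} and \eqref{eq:entry}, $\partial^jY\precsim\Psi^2\mu_i^j\lesssim\Phi\mu_i^{j-1}$. Let $\nu_i=\mu_i+\max\nm{Q\vc_i}_M$. Then $N^{-1}\sum_i\nu_i^2\lesssim\av{M(s)^4}\lesssim\sigma/\rho$, and \eqref{eq:mu} gives
\begin{equation}\label{eq:munu}
\beta N^{-1/2}\Psi\cdot\frac1N\sum_i\mu_i\nu_i\lesssim\Phi .
\end{equation}
Since $M$ and $Q$ are block diagonal, \eqref{eq:entry} and \eqref{eq:iso} show that on $\mathcal A$,
\[
\vc^\top G\vd\precsim\Psi\mu_i\lesssim1,\qquad\vd^\top GQ\vc\precsim\Psi\nu_i\lesssim\mu_i,\qquad\vc^\top GQ\vc\precsim\nu_i\wedge\mu_i^2 .
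\]
The vector $Q\vd$ obeys the same bounds as $\vd$. Each term of $\mathcal Z_j$ is a product of $j+1$ entries. It involves $j+1$ vectors of each type, one of which is multiplied by $Q$. When $j$ is even, at least one entry is of mixed type. Therefore
\[
\mathcal Z_0\precsim\Psi\nu_i,\qquad\mathcal Z_1\precsim\mu_i^2,\qquad\mathcal Z_2\precsim\Psi\mu_i\nu_i,\qquad\mathcal Z_j\precsim\nu_i\mu_i^{(j-1)/2}\quad(j\ge1).
\]
We now bound \eqref{eq:coef}.
\begin{itemize}
\item If $m=2$ and $j\in\{0,2\}$, the summand is $\precsim\Psi\mu_i\nu_i\Phi^h$. So \eqref{eq:munu} gives $\Phi^{h+1}$.
\item If $m=2$ and $j=1$, then $h=1$ and the summand is $\precsim\Psi^2\mu_i^3$. So \eqref{eq:mu} gives $N^{-1/2}\Phi\lesssim\Phi_1^2$.
\item If $m\ge3$, the summand is $\prec N^{Cm\delta}\nu_i\mu_i^{m-2}\Phi^h$. By \eqref{eq:munu} and $N^{-1/2}\lesssim\Psi$, we obtain $N^{Cm\delta}(\sqrt N\rho)^{-(m-3)}\Phi^{h+1}$. This is $\precsim\Phi^{h+1}$, because $\sqrt N\rho\gtrsim N^{\epsilon/2}$.
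\end{itemize}
For small $\delta$ we have $N^{C\delta}\Phi_1/\vartheta_0\le N^{-\epsilon/9}$. Also $\vartheta\ge\vartheta_0/2$ wherever $\varphi\neq0$. Using $\varphi\le1$ and H\"older's inequality,
\[
\nm\varphi_{L^p}^p\lesssim\sum_{h=0}^{p-1}N^{-(h+1)\epsilon/10}\,\nm\varphi_{L^p}^{p-h-1}.
\]
So $\mathsf P(\vartheta_0\le\vartheta\le2\vartheta_0)\le\E\varphi^p\lesssim N^{-p\epsilon/10}$ for every $p$. A union bound over dyadic values of $\vartheta_0$ completes the step.

\paragraph{Step 4: the remainders.}
Let $f$ be the integrand in \eqref{eq:cum}, viewed as a function of one innovation $\xi=\xi_{iu}$. The remainder for this innovation is at most a constant times
\[
\E\sup_{|t|\le N^\delta}|f^{(m_0+1)}(t)|+\nm{f^{(m_0+1)}}_\infty\big\{\E\,\xi^{2m_0+4}\,\mathbb I(|\xi|>N^\delta)\big\}^{1/2}.
\]
The second term is negligible, since $\nm G\le1/\eta$ bounds each derivative by a power of $N$.

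For the first term, let $\widetilde G$ be the resolvent with $\xi$ replaced by $t$. For bounded deterministic $v,v'$ we have $v^\top Gv'\precsim1/\rho$ and $\nm{Gv}\precsim\sqrt\beta/\rho$. Expand $\widetilde G$ around $G$ to a large finite order, and use $\nm{\widetilde G}\le1/\eta$ in the last term. Each order gains a factor $N^{C\delta}/(\sqrt N\rho)\le N^{-\epsilon/3}$. So $\widetilde G$ satisfies the same two bounds, uniformly in $|t|\le N^\delta$.

These bounds give $\partial^jY\prec N^{Cj\delta}\Phi\rho^{-j}$, and $\Phi\le\vartheta_0\wedge\rho$. Hence, in both Step~1 and Step~3, each derivative in $\xi$ gains a factor $N^{-\epsilon/3}$. Summing over $(i,u)$ gives $|\mathcal R_{m_0}|\lesssim N^{C_p-\epsilon m_0/4}$, with $C_p$ independent of $m_0$.

\paragraph{Step 5: proof of (i).}
Start at $z_0=s_*+L+\mathrm iL$, where \eqref{eq:apriori} holds trivially without the factors $N^{C\delta}$. There, \eqref{eq:self} and Step~1 give $\vartheta\le\vartheta'+C\vartheta/L^2$ with $\vartheta'\prec\Psi$. So $\vartheta\prec\Psi$ if $L$ is large.

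Move from $z_0$ along $\eta=\kappa$, and then vertically down to the target point. Throughout this path, $N\eta^2\beta\ge N^\epsilon$ and $\eta\ge1/N$. Divide the path into $O(1/\delta)$ pieces, on each of which $\eta$ falls by a factor of at most $N^\delta$.

Suppose that at the initial point $z$ of a piece, $\vartheta\prec\Psi$ and \eqref{eq:apriori} holds without the factors $N^{C\delta}$. For $z'$ on the piece and real $\lambda$, we have $|z-z'|\le2\eta$ and $|z-\lambda|\le3N^\delta|z'-\lambda|$. Hence
\[
\nm{G(z')a}\le3N^\delta\nm{G(z)a},\qquad|a^\top\{G(z')-G(z)\}b|\le6N^\delta\eta\,\nm{G(z)a}\nm{G(z)b}.
\]
By \eqref{eq:mde}, likewise $|a^\top\{M(z')-M(z)\}b|\lesssim N^\delta\eta\beta\nm a_M\nm b_M$. The quantities $\beta$, $\rho$ and $\nm a_M^2\asymp-a^*M'(s)a/\beta$ change by at most $N^{C\delta}$ along the piece. So \eqref{eq:apriori} holds on the whole piece.

The ratio $\vartheta/\Psi$ is $N^C$-Lipschitz in $z$. By Step~3 on a fine grid, w.h.p.\ it never crosses $[N^{-\epsilon/8},N^\delta]$. Thus $\vartheta\le N^{-\epsilon/8}\Psi$ w.h.p.\ at the end of the piece, and \eqref{eq:iso} holds there without the indicator. Now use $\Psi\le N^{-\epsilon/2}\eta\beta$ and the Ward identity $\nm{Ga}^2=-a^*(\im G)a/\eta$. They show that \eqref{eq:apriori} holds at the end point without the factors $N^{C\delta}$. Induction over the pieces proves (i), as $\delta$ is arbitrary.

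\paragraph{Step 6: proof of (ii).}
Let $\kappa\le L$ satisfy $q\ge N^\epsilon$, and put $\eta_\pm=N^{\pm\delta}(N\beta)^{-1/2}\le\kappa$. Step~5, with $2\delta$ in place of $\epsilon$, applies at $s+\mathrm i\eta_+$. The argument for a single piece then gives \eqref{eq:apriori} on the segment from $\eta_+$ down to $\eta_-$. Step~3, with the original $\epsilon$, gives $\vartheta\le N^{-\epsilon/8}\Psi$ at $s+\mathrm i\eta_-$. There, w.h.p.,
\[
-\im\av G\le\eta_-\beta+\sqrt2\,\vartheta=o(\Psi).
\]
An eigenvalue within $\eta_-$ of $s$ would contribute at least $1/(2N\eta_-)=N^\delta\Psi/2$, so there is none. Take a union bound over a grid of $\kappa$ and recall that $\nm W\le L$. This excludes all eigenvalues $s_*+\kappa'$ with $q(\kappa')\ge N^\epsilon$. Since $q(\kappa/2)\ge q(\kappa)/4$, applying this with $\epsilon/2$ proves (ii). \qed

\subsection{Proofs of Lemmas~\ref{lem:H} and~\ref{lem:mass}}

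\begin{proof}[Proof of Lemma~\ref{lem:H}]
Let $y=X^\top U_\Lambda/\sqrt{nT}=y_0+y_1$, placed in the temporal block, where $y_0=F\Lambda^\top U_\Lambda/\sqrt{nT}$. The matrix $y_0$ is deterministic with $y_0^\top y_0\asymp I_r$, and $\nm{y_1}\prec N^{-1/2}$. Order the loading directions last. Block inversion gives
\[
G_H=\begin{pmatrix}G&0\\0&0\end{pmatrix}+\begin{pmatrix}Gy\\n^{-1/2}I\end{pmatrix}\Big(\frac zn-y^\top Gy\Big)^{-1}\begin{pmatrix}Gy\\n^{-1/2}I\end{pmatrix}^{\!\top}.
\]
By Lemma~\ref{lem:ll}, $\nm{M_{22}}\lesssim1$ and $N^{-1/2}/\kappa\le\sqrt\beta$,
\[
\nm{Gy}\prec\sqrt\beta,\qquad\nm{y^\top Gy-y_0^\top M(z)y_0}\prec\Psi,\qquad\nm{a_\perp^\top Gy}\prec\Psi\nm{a_\perp}_M,\qquad\nm{b^\top Gy}\prec1 .
\]
As $\operatorname{Re}M(z)\succeq M(s)/2\gtrsim I$, the middle inverse is bounded w.h.p. The first and third claims follow. The second follows from the first by the Ward identity.
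\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $p_\eta=|s+\mathrm i\eta-\lambda|^{-2}$ and $p=p_{\kappa/2}-p_\kappa=\frac34\kappa^2p_\kappa p_{\kappa/2}$. On the support of $\nu$ we have $p\ge0.3\,\kappa^2(s-\lambda)^{-4}$. By the Cauchy--Schwarz inequality, $\kappa^2I_4\ge\gamma_0^2I_2$. Hence $\int p\,d\wh\nu\ge0.1\,\gamma_0^2I_2$. Outside the stated window, $p\le0.03\,\gamma_0^2p_\kappa$, and $\int p_\kappa\,d\wh\nu\le1.1\,I_2$. Inside it, $p\le3/\kappa^2$. The claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}

Let $\wh U$ and $\wh V$ contain the $r$ leading left and right singular vectors of $X$. Let $P_\Lambda$ and $P_F$ be the projections on the ranges of $\Lambda$ and $F$. W.h.p., the $r$-th singular value of $X$ is of order $T$ and $\nm E\lesssim\sqrt T$. So
\[
\nm{P_\Lambda(I-\wh U\wh U^\top)}+\nm{(I-P_F)\wh V}\prec T^{-1/2},\qquad\nm{\wh V^\top e_t}\lesssim\nm{\mathbf x_t}/T\prec T^{-1/2}.
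\]
Linear forms in the innovations with bounded variance are $\prec1$. Thus $\nm{e_i^\top E\wh V}\prec1$ and $\nm{P_\Lambda Ee_t}\prec1$. The estimation error is
\[
X\wh V\wh V^\top-\Lambda F^\top=E\wh V\wh V^\top-P_\Lambda\big\{(I-\wh U\wh U^\top)X-E+E\wh V\wh V^\top\big\}.
\]
The entries of the first term are $\prec T^{-1/2}$. Since $\nm{(I-\wh U\wh U^\top)X}\le\nm E$, each column of the second term has norm $\prec1$. These columns lie in the loading space, and $\nm{P_\Lambda e_i}\lesssim n^{-1/2}$. \qed

\subsection{Calculations for Section~\ref{sec:ex}}\label{app:ex}

\emph{Example~\ref{ex:hom}.} The matrix $\Xi$ is Toeplitz, and its coefficients satisfy $\sum_j(1+|j|)|\Xi_j|\lesssim1$. The argument before \eqref{eq:toep} gives $\lfloor n/l\rfloor$ unit vectors with disjoint supports of size $l$ and $v^\top\Xi v\le1/\omega+C/l$. By \eqref{eq:jensen}, for fixed $l$,
\[
n\gtrsim\tr\Omega^2\gtrsim\lfloor n/l\rfloor\,(1/\omega+C'/l)^{-2}.
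\]
Taking $l$ large gives $\omega\lesssim1$.

\emph{Example~\ref{ex:white}.} The positive definite solutions of $R^{-1}+\cS[R]=sI$ have $R_{22}=mI$ and $R_{11}=(s-m\Gamma_0)^{-1}$. They are parametrised by $\theta=s/m>\gamma_1$, with
\[
s^2=\theta\Big(1+\frac1T\sum_i\frac{\gamma_i}{\theta-\gamma_i}\Big).
\]
Minimising over $\theta$ gives the equation in \eqref{eq:white}. Then $\theta\asymp1$ and $\omega=\theta/\{s_*(\theta-\gamma_1)\}$.

In the first case, $u=\theta-\gamma_1$ solves $(n-r-g)/(d+u)^2+g(1+d)^2/u^2=T$. So $u\asymp1$, $u\asymp(g/T)^{1/3}$ and $u\asymp(g/T)^{1/2}$ in the three regimes.

In the second case, suppose $\tau<\tau_c$. By monotone convergence, the sum in \eqref{eq:white} eventually exceeds one at $\theta=\gamma_1+c$ for a small fixed $c$. Hence $\omega\asymp1$. If $\tau>\tau_c$, the terms with $i\ge2$ contribute at most $\tau_c/\tau+o(1)$. The term $i=1$ is then of order one, and $\omega^2\asymp T$.

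\emph{Example~\ref{ex:serial}.} Let $\mathsf T_b$ be the Toeplitz matrix with symbol $\phi_b$, and put $n_1=1$ and $n_0=n-r-1$. Then $M_{*,11}$ equals $m_1$ on $e_1$ and $m_0\asymp1$ on its complement, where
\[
m_b^{-1}=s_*-T^{-1}\tr(\mathsf T_bM_{*,22}),\qquad M_{*,22}^{-1}=s_*I-T^{-1}\sum_bn_bm_b\mathsf T_b .
\]
The map $R\mapsto\cS[M_*RM_*]$ has spectral radius at most one, by \eqref{eq:der} and continuity. The radius equals one, since otherwise the implicit function theorem would give a solution with $s<s_*$. The square of this map acts on the two cross-sectional projections through the $2\times2$ matrix with entries
\[
T^{-2}n_bm_b^2\tr(\mathsf T_aM_{*,22}\mathsf T_bM_{*,22}),\qquad a,b\in\{0,1\}.
\]
This matrix therefore has spectral radius one.

Suppose that $m_1^2/T\to0$ along a subsequence on which $s_*$ and $m_0$ converge. Let $\theta'=\lim s_*/(ym_0)$. Since $\nm{M_{*,22}}\lesssim1$, we have $\theta'>\max\phi_0$. By Szeg\H{o}'s theorem, the spectral radius tends to $y^{-1}\int\phi_0^2/(\theta'-\phi_0)^2$, so $\theta'=\theta$. Subtracting the equations for $m_1$ and $m_0$ gives
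\[
\frac{s_*}{m_1}\to\theta\Big(y-\int\frac{\phi_1-\phi_0}{\theta-\phi_0}\Big)<0,
\]
which is impossible. Hence $\omega^2\asymp T$. Finally, as $y\to0$, the two sides of \eqref{eq:serial} are $\theta^{-2}\int(\phi_1-\phi_0)\phi_0$ and $\theta^{-2}\int\phi_0^2$, up to $O(\theta^{-3})$.

\end{document}
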